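# A short proof of stationarity for pattern search with adaptive precision simulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Wetter and Polak for coordinate search with precision control. The cost function is assumed to be continuously differentiable. Its approximations may be discontinuous, but on each bounded set they must eventually obey the error bound that drives the precision control. The theorem states that every accumulation point of the iterates at which the mesh is refined is stationary.

The proof consists of one inequality that the algorithm maintains and one application of the Mean Value Theorem. It treats unconstrained and box-constrained problems together, and it dispenses with the original assumption on level sets. We show separately that accumulation points exist if the iterates are bounded and the error bound tends to zero, and that the level set assumption does not guarantee their existence.

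*Keywords:* Optimization; Generalized pattern search; Adaptive precision; Box constraints

## 1. Introduction

When a cost function is evaluated by a simulation with adaptive solvers, an optimization algorithm sees only an approximation to it. This approximation may have jumps, and making it accurate is expensive. Wetter and Polak [11] proposed a pattern search algorithm that starts with loose solver tolerances and tightens them whenever the search fails. Their main result [11, Theorems 6.4 and 6.6] is that the accumulation points of its refining subsequence are stationary.

Their proof has three stages. Compact level sets and a count of mesh points are used to argue that the mesh size tends to zero. Two opposite difference quotients then settle the unconstrained case. Finally, boundary points are treated through generators of the tangent cone.

Two other routes are known for related algorithms. Audet and Dennis [1] pass from rejected trial points to Clarke's generalized derivative, and from there to stationarity through positive spanning sets and cone generators. Polak and Wetter [10] carry this over to a different precision control rule. The second route bounds the gradient at each unsuccessful iteration; see [6,7] for exact evaluations and [3, Lemma 3.2] for inexact ones. These bounds have short proofs, but they are formulated for Lipschitz continuous gradients, and their counterparts for box constraints use cones of nearly active constraints [2,6]. The survey [4] describes both routes.

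In this paper, we replace the three stages by a single argument of two paragraphs. It uses no mesh, compactness assumption, generalized derivative or Lipschitz constant, and it does not distinguish interior points from boundary points. It rests on three observations.

(1) A refining subsequence that has an accumulation point is infinite, so the mesh size tends to zero automatically.

(2) The algorithm never halves the mesh size more often than it must, so the error bound is small compared with the mesh size.

(3) A short coordinate step toward a feasible point is feasible, so the optimality condition can be obtained term by term.

The passage to the limit in a rejected difference quotient is not new. It goes back at least to Polak's analysis of coordinate search [9], and it is used in [1,10,11]. The requirement that the error be small relative to the step appears in Kelley [5] and in Lucidi and Sciandrone [8], who also treat bounds one coordinate at a time. Keeping stationarity apart from the existence of accumulation points follows [1,4], where a vanishing step size is part of the definition of a refining subsequence. Our contribution is to reduce the theorem of [11] to the three observations above.

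## 2. Nomenclature

### 2.1. Conventions

(1) Superscripts index the components of a vector, and subscripts index the terms of a sequence. The coordinate vectors of $\mathbb{R}^n$ are $e_1,\dots,e_n$.

(2) We write $\mathbb{N}\triangleq\{0,1,2,\dots\}$ and $\mathbb{R}_+\triangleq(0,\infty)$. Inequalities between vectors are componentwise.

(3) A point $x^*$ is an accumulation point of $\{x_k\}_{k\in\mathbf K}$ if $x_k\to x^*$ along an infinite subset $\mathbf K'\subset\mathbf K$.

## 3. Minimization problem

We consider the problem

$$\min_{x\in\mathbf X} f(x),\qquad \mathbf X\triangleq\{x\in\mathbb{R}^n \mid l^i\le x^i\le u^i,\ i\in\{1,\dots,n\}\},\tag{1}$$

where $-\infty\le l^i<u^i\le\infty$. This includes the case $\mathbf X=\mathbb{R}^n$.

Only approximations $f^*(\varepsilon,\cdot)$ to $f(\cdot)$ can be evaluated, where $\varepsilon\in\mathbb{R}^q_+$ holds the solver tolerances. We are given an error bound function $\varphi:\mathbb{R}^q_+\to\mathbb{R}_+$ and a schedule of tolerances $\rho:\mathbb{N}\to\mathbb{R}^q_+$ such that $\varphi\circ\rho$ is strictly decreasing.

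**Assumption 3.1.**

(1) *The function $f:\mathbb{R}^n\to\mathbb{R}$ has a continuous gradient.*

(2) *For each bounded set $\mathbf S\subset\mathbf X$, there is a constant $K_{\mathbf S}$ such that, for all sufficiently large $N$,*

$$|f^*(\rho(N),x)-f(x)|\le K_{\mathbf S}\,\varphi(\rho(N))\qquad\text{for all }x\in\mathbf S.\tag{2}$$

This is Assumption 3.4 of [11], read along the tolerances that the algorithm uses. There, the bound is postulated for all $\varepsilon$ below a threshold $\varepsilon_{\mathbf S}$, together with $\varphi(\varepsilon)\to0$ as $\|\varepsilon\|\to0$. Hence (2) holds as soon as $\rho(N)\le\varepsilon_{\mathbf S}$, and in particular for all large $N$ if $\rho(N)\to0$.

That the tolerances do reach the threshold is left implicit in [11], but it is used in Eqs. (17) and (18) of that paper. Example 6.1 shows that the theorem is false without it. Our proof applies (2) only at points where the proof in [11] applies it too.

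Wetter and Polak also assume that, with $x_0$ the initial iterate and $\varepsilon_0\triangleq\rho(1)$, there is a compact set $\mathbf C$ such that

$$\{x\in\mathbb{R}^n\mid f^*(\varepsilon,x)\le f^*(\varepsilon_0,x_0)\}\subset\mathbf C\qquad\text{for all }\varepsilon\le\varepsilon_0.\tag{3}$$

This is their Assumption 3.6. We will not need it.

## 4. Optimization algorithm

We now restate Algorithm 5.1 of [11]. Trial points are restricted to $\mathbf X$, as in Section 5 of that paper. The branch in which the mesh size is left unchanged after a failure appears here as the case $m=0$.

**Algorithm 4.1.**

**Data.** $\alpha\in(0,1)$, $\zeta\ge0$, $x_0\in\mathbf X$ and $\Delta_0>0$.

**Maps.** $\varphi$ and $\rho$ as in Section 3.

**Step 0.** Set $k=0$ and $N_0=1$. Throughout, $\varepsilon_k\triangleq\rho(N_k)$ and $\varphi_k\triangleq\varphi(\varepsilon_k)$.

**Step 1** (*Search*). Let $\mathcal L_k\triangleq\{x_k\pm\Delta_ke_i\mid i\in\{1,\dots,n\}\}\cap\mathbf X$. If some $x'\in\mathcal L_k$ satisfies

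$$f^*(\varepsilon_k,x')-f^*(\varepsilon_k,x_k)<-\zeta\varphi_k,\tag{4}$$

choose such a point and go to Step 3.

**Step 2** (*Failure*). Set $x_{k+1}=x_k$, $N_{k+1}=N_k+1$ and $\Delta_{k+1}=\Delta_k/2^m$, where $m\in\mathbb{N}$ is the smallest number for which

$$(\Delta_k/2^m)^2\le\varphi_{k+1}^{\alpha}.\tag{5}$$

Go to Step 4.

**Step 3** (*Success*). Set $x_{k+1}=x'$, $N_{k+1}=N_k$ and $\Delta_{k+1}=\Delta_k$.

**Step 4.** Increase $k$ by one and return to Step 1.

**Definition 4.2 (Refining subsequence).** *Let $\mathbf K\triangleq\{k\in\mathbb{N}\mid\Delta_{k+1}<\Delta_k\}$. We call $\{x_k\}_{k\in\mathbf K}$ the refining subsequence.*

Thus $k\in\mathbf K$ exactly when iteration $k$ executes Step 2 with $m\ge1$.

## 5. Convergence results

### 5.1. Stationarity of accumulation points

**Theorem 5.1 (Stationarity).** *Let Assumption 3.1 hold, and let $x^*$ be an accumulation point of the refining subsequence of Algorithm 4.1. Then $x^*\in\mathbf X$ and*

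$$\langle\nabla f(x^*),\,y-x^*\rangle\ge0\qquad\text{for all }y\in\mathbf X.\tag{6}$$

**Proof.** Let $x_k\to x^*$ along an infinite set $\mathbf K'\subset\mathbf K$. Since $\mathbf X$ is closed, $x^*\in\mathbf X$. Since $\mathbf K$ is infinite, $\Delta_k\to0$ and $N_k\to\infty$. The inequality

$$\varphi_k^{\alpha}<(2\Delta_k)^2\tag{7}$$

holds immediately after each refinement, because $m-1$ violates (5). The other iterations preserve it, because they leave $\Delta_k$ unchanged and do not increase $\varphi_k$. So (7) holds for all $k>\min\mathbf K$, and since $2/\alpha>1$, we have $\varphi_k/\Delta_k\to0$.

Fix $y\in\mathbf X$ and an index $i$ with $y^i\ne(x^*)^i$. Let $h=\pm e_i$ have the sign of $y^i-(x^*)^i$, and let $\mathbf S\triangleq\{x\in\mathbf X\mid\|x-x^*\|\le1\}$. For large $k\in\mathbf K'$, the $i$th component of $x_k+\Delta_kh$ lies between $x_k^i$ and $y^i$. This point therefore belongs to $\mathcal L_k$, and it violates (4) because $k\in\mathbf K$. By the Mean Value Theorem and (2), for large $k\in\mathbf K'$ there is a point $\xi_k$ between $x_k$ and $x_k+\Delta_kh$ such that

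$$\langle\nabla f(\xi_k),h\rangle=\frac{f(x_k+\Delta_kh)-f(x_k)}{\Delta_k}\ge-(\zeta+2K_{\mathbf S})\frac{\varphi_k}{\Delta_k}.\tag{8}$$

Letting $k\to\infty$ in $\mathbf K'$ gives $\langle\nabla f(x^*),h\rangle\ge0$. Multiplying by $|y^i-(x^*)^i|$ and summing over all such $i$ gives (6). □

The proof uses nothing about successful iterations except that they keep the iterate feasible and leave $N_k$ and $\Delta_k$ unchanged. It therefore also covers algorithms that try additional feasible points, such as Hooke–Jeeves pattern moves, provided Step 2 is entered only after all points of $\mathcal L_k$ have been rejected.

### 5.2. Unconstrained and box-constrained minimization

We now read off Theorems 6.4 and 6.6 of [11], without hypothesis (3). As in that paper, the tangent and normal cones at $x^*\in\mathbf X$ are

$$\mathbf T_{\mathbf X}(x^*)\triangleq\{\mu(y-x^*)\mid\mu\ge0,\ y\in\mathbf X\},$$

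$$\mathbf N_{\mathbf X}(x^*)\triangleq\{\nu\in\mathbb{R}^n\mid\langle\nu,t\rangle\le0\text{ for all }t\in\mathbf T_{\mathbf X}(x^*)\}.$$

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, the following hold.*

(1) *If $\mathbf X=\mathbb{R}^n$, then $\nabla f(x^*)=0$.*

(2) *For any box $\mathbf X$, we have $\langle\nabla f(x^*),t\rangle\ge0$ for all $t\in\mathbf T_{\mathbf X}(x^*)$, that is, $-\nabla f(x^*)\in\mathbf N_{\mathbf X}(x^*)$.*

**Proof.** For the first part, take $y=x^*-\nabla f(x^*)$ in (6). For the second, multiply (6) by $\mu\ge0$. □

This completes the proof of the theorem of Wetter and Polak. The remainder of the paper concerns its hypotheses and is not used above.

### 5.3. Existence of accumulation points

Like the theorems in [11], Theorem 5.1 starts from a given accumulation point. The usual mesh argument [1,11] supplies one when the iterates are bounded, as they are for every bounded box.

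**Proposition 5.3.** *Suppose that $\varphi(\rho(N))\to0$ as $N\to\infty$, and that the iterates of Algorithm 4.1 are bounded. Then $\Delta_k\to0$ and the refining subsequence has an accumulation point.*

**Proof.** Suppose that Step 2 is executed only finitely often. From some iteration on, $\varepsilon_k=\varepsilon$ and $\Delta_k=\Delta$ are then constant, and $f^*(\varepsilon,x_k)$ is strictly decreasing. These iterates are distinct points of a translate of $\Delta\mathbb{Z}^n$, which contradicts boundedness.

Hence Step 2 is executed infinitely often, so $\varphi_k\to0$, and (5) gives $\Delta_k\to0$. Thus $\mathbf K$ is infinite, and the bounded sequence $\{x_k\}_{k\in\mathbf K}$ has an accumulation point. □

## 6. Examples

We give two examples that explain how our hypotheses are stated. In both, $n=q=1$, $\mathbf X=\mathbb{R}$, $\Delta_0=1$, and $\alpha\in(0,1)$ is arbitrary.

**Example 6.1 (The error bound must apply to the tolerances in use).** Let $\varphi(\varepsilon)=\min\{\varepsilon,1/\varepsilon\}$, $\rho(N)=N+1$, $\zeta=0$ and $x_0=1$. Let $f(x)=(x-1)^2$. Set $f^*(\varepsilon,x)=f(x)$ for $\varepsilon\le1$, and $f^*(\varepsilon,x)=x^2$ for $\varepsilon>1$.

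Then $\varphi\circ\rho$ decreases strictly to zero, Assumption 3.4 of [11] holds with $\varepsilon_{\mathbf S}=1$, and (3) holds with $\mathbf C=[-1,2]$. However, the algorithm only ever evaluates $x^2$. It moves to $x_1=0$ and fails at every later iteration, so $\Delta_k\to0$ by (5). The refining subsequence converges to $0$, although $f'(0)=-2$.

**Example 6.2 (Condition (3) does not bound the iterates).** Let $\varphi(\varepsilon)=\varepsilon$, $\rho(N)=2^{-N}$, $\zeta\ge0$ and $x_0=2$. Let $f(x)=x/(1+x^2)$, and set $f^*(\varepsilon,x)=f(x)$, with the single exception $f^*(1/2,2)=-1/4$.

The error is at most $2\varphi(\varepsilon)$ everywhere, so Assumption 3.1 and Assumption 3.4 of [11] both hold. The inequality $f(x)\le-1/4$ is equivalent to $x^2+4x+1\le0$, so (3) holds with $\mathbf C=[-4,2]$.

Iteration $0$ fails because $f(1)$ and $f(3)$ are positive, and all later evaluations are exact. Since $f'<0$ on $(1,\infty)$ and $\Delta_k\le1$, no step to the left is ever accepted. If the iterates were bounded, Proposition 5.3 and Corollary 5.2 would give a zero of $f'$ in $[2,\infty)$, and there is none. Hence $x_k\to\infty$.

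If $\zeta=0$, every iteration after the first succeeds, so $\Delta_k$ does not tend to zero. Thus Proposition 6.2 of [11], which deduces $\liminf_{k\to\infty}\Delta_k=0$ from (3), needs a further hypothesis, such as those of Proposition 5.3. The reason is that a change of precision can raise the computed cost above its initial value. The stationarity theorem is unaffected, since our proof does not use that proposition.

## 7. Conclusion

For a continuously differentiable cost function whose approximations satisfy the error bound (2), every accumulation point of the refining subsequence of the Wetter–Polak algorithm is stationary, with or without box constraints. We have derived this from the invariant (7) and the single estimate (8). Boundedness and the mesh enter only in the separate question of whether such a point exists.
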